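# Align, then slip: the geometric phase of feedback alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Feedback Alignment (DFA) replaces the backward pass by fixed random projections, and relies on the forward weights aligning with them. Existing theory describes how this alignment is acquired on one task. Here, we ask whether it survives when the task changes slowly and then returns. We solve this problem for linear networks of any depth with two outputs, white inputs, and nearly isotropic teachers and feedback. The *alignment matrices* rotate, by angles that depend on the signed *area* swept by the teacher. With two layers, the gradient alignment is $\cos\psi$, where $\tan\psi+8\psi$ is six times the area. With three or more layers, the gradient alignment of the first layer reaches zero at a critical area between $\pi/2$ and $\pi$. The network then *slips*: this alignment stays pinned at zero, and each further unit of area costs a fixed amount of cumulative loss, however slowly the task changes. For two-layer DFA and for back-propagation, the cost vanishes in the slow limit. Throughout, every task is fitted exactly and the alignment matrices remain asymptotically perfectly conditioned.

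## Introduction

Back-propagation (BP) carries the output error $e$ to a hidden layer through the transposed weights of the layers above it. DFA (Nøkland, 2016), a variant of the feedback alignment of Lillicrap et al. (2016), gives layer $l$ the signal $F_le$ instead, with $F_l$ fixed and random. The forward weights then adapt so that the two signals point in similar directions. This is called gradient alignment (GA).

Refinetti et al. (2021) traced this adaptation to a few small matrices. In a linear network of depth $L$ trained from zero, the weights always take the form

$$W_1=F_1A_1,\qquad W_l=F_lA_lF_{l-1}^\top\quad(2\le l\le L),\qquad F_L=I. \tag{1}$$

They relate GA to the conditioning of the *alignment matrices* $A_2,\dots,A_L$. They also argue that DFA selects the best-aligned solution of a task.

Their formula for $A_l$ is a time-ordered double sum over past errors, so it remembers the route that training took. This raises a question. Suppose that the task drifts slowly, that the network keeps up, and that the task eventually returns to its starting point. Is the network still aligned, and does it pay a price if it is not?

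**Related Work.** The equations for linear networks and their conserved quantities go back to Lillicrap et al. (2016) and Baldi et al. (2018). Robertson & Koyejo (2024) give a neuron-wise conservation law for ReLU networks. Girotti et al. (2021) solve the deep linear dynamics when data, feedback and weights are simultaneously diagonal, in which case no area is swept. Song et al. (2021) show that wide networks can learn without aligning. Recent work studies the rank and conditioning of the updates (Boeshertz et al., 2026; Safaai et al., 2026) and observes transient anti-alignment (Reddy et al., 2026). These analyses concern a fixed task.

Drifting teachers have been studied for gradient descent (Straat et al., 2020), as have sequences of linear tasks trained to convergence (Evron et al., 2022) and the effect of task order on hidden state (Wang, 2026). We borrow three ideas from elsewhere. Cyclic forcing can produce a drift governed by an area (Berry, 1984; Brockett, 1989). Dry friction is described by the stop operator (Krasnosel'skii & Pokrovskii, 1989). An oscillation can hold a learning rule at its stability boundary, as happens for gradient descent with large steps (Damian et al., 2023). To our knowledge, the threshold and the laws below are new.

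**Contributions.**

1. We determine the alignment matrices, at every depth, along every slow and nearly isotropic sequence of two-output tasks in general position.
2. For two layers, we obtain alignment in closed form. Repeating a small cycle of tasks brings it arbitrarily close to zero.
3. For three or more layers, we prove a yield threshold and an exact friction law for the cumulative loss beyond it.
4. We show that BP has no such friction, and give exact extensions to more outputs and to a class of non-linear networks.

## 1. Alignment matrices remember areas

The student is $\hat y=Wx$ with $W=W_L\cdots W_1$. The labels are $y=Tx$ with $T\in\mathbb R^{2\times d}$, and $\mathbb E\,xx^\top=I_d$. With $E=T-W$ and $\|\cdot\|$ the Frobenius norm, the loss is $J=\frac12\|E\|^2$. We use the DFA flow with unit learning rate, started from zero:

$$\dot W_l=F_lE\,(W_{l-1}\cdots W_1)^\top . \tag{2}$$

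Let $G_l=F_l^\top F_l$. Under (1), $W_l\cdots W_1=F_lP_l$ with $P_1=A_1$ and $P_l=A_lG_{l-1}P_{l-1}$, and (2) reads $\dot A_l=EP_{l-1}^\top$. Hence

$$\dot A_1=E,\qquad \dot A_2=\dot A_1A_1^\top,\qquad \dot A_{l+1}=\dot A_lG_{l-1}A_l^\top\quad(l\ge2), \tag{3}$$

and $W=MA_1$ with $M=A_LG_{L-1}\cdots A_2G_1$.

The symmetric part of $A_2$ has no memory, since $A_2+A_2^\top=A_1A_1^\top$. Its antisymmetric part is the total signed area swept by the columns of $A_1$.

**Complex notation.** We identify $i$ with $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, so complex numbers are scaled rotations and conjugation is transposition. Any $2\times2$ matrix splits as $X=\operatorname{Re}X+i\operatorname{Im}X+X^\circ$. Here $\operatorname{Re}X=\frac12\operatorname{tr}X$, $\operatorname{Im}X=\frac12(X_{21}-X_{12})$, and $X^\circ$ is symmetric and traceless.

**Measuring alignment.** The weight alignment $\mathrm{WA}_l$ is the cosine between $W_l$ and $F_lF_{l-1}^\top$. The gradient alignment $\mathrm{GA}_l$ is the cosine between $F_le$ and $(W_L\cdots W_{l+1})^\top e$. If all $G_l=I$ and $A_l=\rho_le^{i\psi_l}$ for $l\ge2$, then for every $e\neq0$

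$$\mathrm{WA}_l=\cos\psi_l,\qquad \mathrm{GA}_l=\cos(\psi_{l+1}+\dots+\psi_L). \tag{4}$$

**Slow curricula.** We call $T_0,\dots,T_N$ a *$\delta$-slow curriculum* if

- (C1) $\|T_kT_k^\top-I\|\le\delta$ for all $k$;
- (C2) $\delta_k:=\|T_k-T_{k-1}\|\le\delta$ for all $k\ge1$;
- (C3) consecutive teachers have different row spaces.

Condition (C3) is generic when $d\ge3$. The *length* of the curriculum is $\sum_k\delta_k$.

The network is trained to convergence on each teacher in turn, and $A_l^{(k)}$ denotes the value reached on $T_k$. The *cost* of task $k$ is $\gamma_k=\int_0^\infty J\,dt$. We write $\mathcal C_k=\gamma_1+\dots+\gamma_k$, leaving out the initial task.

Finally, the signed area swept by the columns of the teacher is

$$\Theta_k=\theta_1+\dots+\theta_k,\qquad \theta_k=\operatorname{Im}(T_kT_{k-1}^\top). \tag{5}$$

It need not vanish on a closed loop. For example, the teachers

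$$T(\tau)=\big(\cos\beta\,I,\ \ \sin\beta\,e^{i\tau}\big)\in\mathbb R^{2\times4},\qquad 0<\beta<\pi/2, \tag{6}$$

satisfy (C1) and (C3). In the limit of small steps, they sweep an area $2\pi\sin^2\beta$ per period.

## 2. A two-phase response to a changing task

The states visited by the network lie close to one curve, which depends only on the depth. Define complex functions $a_l(\varphi)=\rho_le^{i\psi_l}$ by

$$a_1'=\frac{i\,a_1\cdots a_L}{\Gamma},\qquad a_{l+1}'=a_l'\,\bar a_l,\qquad \Gamma=\sum_{l=1}^L|a_1\cdots a_{l-1}|^2\,a_{l+1}\cdots a_L. \tag{7}$$

The initial values are $a_l(0)=2\kappa^{2^{l-1}}$ with $\kappa=2^{-L/(2^L-1)}$. They describe the perfectly aligned solution of the first task. Let $\Psi=\psi_2+\dots+\psi_L$.

**Proposition 1.** *The curve satisfies $a_l(-\varphi)=\overline{a_l(\varphi)}$.*

*(a) For $L=2$ it exists for all $\varphi$, with $\operatorname{Re}\Gamma>0$ and $|\psi_2|<\pi/2$, and*

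$$\tan\psi_2+8\psi_2=6\varphi. \tag{8}$$

*(b) For $L\ge3$ the angles increase until $\Psi$ reaches $\pi/2$. This happens at a point $\varphi_L^*$ with*

$$\frac\pi2<\varphi_L^*<\frac{\pi}{2\,(1-2^{2-L})}\le\pi. \tag{9}$$

*The curve continues past this point, $\operatorname{Re}\Gamma>0$ on $[0,\varphi_L^*]$, and $\Psi'(\varphi_L^*)\ge\frac12$. The constant $r_L=|a_1(\varphi_L^*)|$ lies in $(\frac45,2)$.*

Set $\varphi_2^*=\infty$. Starting from $\varphi_0=0$, define the *stored phase* $\varphi_k$ and the *total slip* $S_k$ by the stop operator:

$$\varphi_k=\operatorname{clip}_{[-\varphi_L^*,\,\varphi_L^*]}(\varphi_{k-1}+\theta_k),\qquad S_k=\sum_{j\le k}|\varphi_{j-1}+\theta_j-\varphi_j|. \tag{10}$$

For $L=2$, this gives $\varphi_k=\Theta_k$ and $S_k=0$, and we read $r_LS_k$ as zero.

**Theorem 2.** *Fix $L\ge2$ and $\Lambda>0$. There are $\delta_0,C>0$, depending only on $L$ and $\Lambda$, with the following property. Let $\delta\le\delta_0$, let $\|G_l-I\|\le\delta$ for all $l$, and take any $\delta$-slow curriculum of length at most $\Lambda$. Then DFA converges to zero loss on every task, and for all $k$*

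$$\textbf{Phase law:}\qquad \max_{2\le l\le L}\big\|A_l^{(k)}-a_l(\varphi_k)\big\|\le C\sqrt\delta, \tag{11}$$

$$\textbf{Friction law:}\qquad \big|\mathcal C_k-r_LS_k\big|\le C\sqrt\delta. \tag{12}$$

The proofs are in Apps. A–C. The constants do not depend on the input dimension or the widths. If $F_l$ has width $n_l$ and i.i.d. $\mathcal N(0,1/n_l)$ entries, the hypothesis on $G_l$ holds with probability tending to one as the widths grow.

By (11), the alignments are given by (4) at $\varphi_k$, up to $O(\sqrt\delta)$. The alignment matrices have condition number $1+O(\sqrt\delta)$ throughout. The numbers below refer to the limit $\delta\to0$.

### 2.1 Two-layer networks lose alignment at no cost

For $L=2$, the alignment is $\cos\psi_2$, with $\psi_2$ given by (8) at $\varphi=\Theta_k$. Take the cycle (6) with $\beta=\pi/4$. After the first task, $\mathrm{GA}_1=1$. After one period it is about $0.13$, and after two about $0.04$, although the teacher is again $T_0$.

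For large areas, $\mathrm{GA}_1\sim1/(6|\Theta_k|)$. A cycle of any amplitude has the same effect if it is repeated often enough. The cumulative loss tends to zero, so it gives no warning of this decay.

### 2.2 Deeper networks slip

For $L\ge3$, the response has two phases.

**Elastic phase.** While $|\varphi_k|<\varphi_L^*$, the alignment matrices turn with the area, and turn back if the area is undone. No cost is incurred.

**Slipping phase.** At $|\varphi_k|=\varphi_L^*$, the first layer has $\mathrm{GA}_1=0$. Further area of the same sign leaves the alignment matrices unchanged and costs $r_L$ per unit. On $n$ periods of the cycle (6),

$$\lim_{\delta\to0}\mathcal C_N=r_L\,\big(2\pi n\sin^2\beta-\varphi_L^*\big)_+ . \tag{13}$$

By (9), one period with $\beta=\pi/4$ crosses the threshold at every depth $L\ge3$. Retracing the curriculum does not restore the network. If the area rises above $2\varphi_L^*$ and then falls back to zero, the stored phase ends at $-\varphi_L^*$, where $\mathrm{GA}_1$ vanishes again.

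Perfectly conditioned alignment matrices are therefore compatible with zero gradient alignment. Moreover, once the task has a history, that history determines which solution DFA selects, even when a perfectly aligned one is available.

### 2.3 Why does the network slip?

Let $V$ be the part of $E$ along the input directions that the current teacher ignores. To leading order, $\dot V=-MV$, and $M$ is a scaled rotation by the angle $\Psi$.

With two layers, $|\Psi|<\pi/2$ always, so $V$ decays. With more layers, the angles add up and can reach $\pi/2$. At that point $M=\pm i/r_L$, and $V$ circles with almost no decay. This circling sweeps area of the opposite sign to $\varphi_k$, at the rate $J/r_L$. The network cannot settle until it has cancelled the excess area, which gives (12).

## 3. How far does the effect extend?

**Back-propagation has no friction.** Start BP gradient flow from a balanced solution of $T_0$, meaning $W_{l+1}^\top W_{l+1}=W_lW_l^\top$ for all $l$. Balancedness is preserved, and Theorem 1 of Arora et al. (2018) gives

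$$\dot W=\sum_{j=1}^L(WW^\top)^{\frac{j-1}L}E\,(W^\top W)^{\frac{L-j}L}.$$

Every term has a non-negative inner product with $E$. For $\delta\le\frac14$, both singular values of $W$ therefore stay above $\frac12$, and the term $j=L$ yields $\dot J\le-J/2$. Thus $\gamma_k\le\delta_k^2$ and $\mathcal C_N\le\Lambda\delta$ at every depth.

**More outputs.** Take any even number of outputs and $G_l=I$. Let each pair of outputs follow its own curriculum, with the pairs supported on fixed, mutually orthogonal input subspaces. Then (3) preserves the block structure. Theorem 2 applies to each pair, and the costs add.

**Non-linear networks.** Let $L=2$, let the inputs be standard Gaussian, and let the activation $g$ have bounded first and second derivatives and satisfy $g(z)-g(-z)=z$. Softplus, GELU and SiLU qualify. Take antipodal feedback $F_1=\binom{F}{-F}$.

If $W_1=\binom{X}{-X}$ and $W_2=(Y,-Y)$, the network computes $YXx$. Since $g(z)-z/2$ is even and $g'-\frac12$ is odd, the population updates preserve this form and reduce to $\dot X=\frac12FE$ and $\dot Y=\frac12EX^\top$. This is (2) at half speed. When $\|F^\top F-I\|\le\delta$, the weight alignment therefore obeys (8), up to $O(\sqrt\delta)$.

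**Negative alignment.** Condition (C3) is needed. If all teachers share one row space, $V$ vanishes and the network follows the curve (7) for some distance past the threshold (App. C). For $L\ge3$, DFA then converges to zero-loss solutions with $\mathrm{GA}_1<0$.

**What remains open.** We have not treated correlated inputs, strongly anisotropic teachers, general motions of more than two outputs, deep non-linear networks, or a finite training time per task. Our limit also keeps the length of the curriculum fixed as $\delta\to0$.

## A. Derivation of the threshold

We prove Proposition 1. The conjugation symmetry follows from uniqueness for (7).

Let $w=a_1\cdots a_L$. Since $a_l'=a_1'\,\overline{a_1\cdots a_{l-1}}$, we have $w'=\Gamma a_1'=iw$. Also, $2\operatorname{Re}a_{l+1}-|a_l|^2$ is constant. The initial values give

$$w=e^{i\varphi},\qquad 2\operatorname{Re}a_{l+1}=|a_l|^2 .$$

Hence $\psi_1+\Psi=\varphi$, $|\psi_l|<\pi/2$ for $l\ge2$, and $\rho_{l+1}=\rho_l^2/(2\cos\psi_{l+1})$. Together with $\prod_l\rho_l=1$, this determines the moduli from the angles. In particular,

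$$\rho_1=2\kappa\prod_{l=2}^L(\cos\psi_l)^{\alpha_l},\qquad 0<\alpha_l=\frac{2^{L-l+1}-1}{2^L-1}<\frac12. \tag{14}$$

Define

$$b_l=\prod_{j>l}\frac{1+i\tan\psi_j}{2},\qquad D=\sum_{l=1}^Lb_l,\qquad \varpi=\prod_{l=2}^L\cos\psi_l .$$

Because $a_j/\rho_{j-1}^2=(1+i\tan\psi_j)/2$, we have $\Gamma=|a_1\cdots a_{L-1}|^2D$ and $a_l'/a_l=b_l\,a_L'/a_L$. The ratios $a_l'/a_l$ sum to $i$, so $a_l'/a_l=ib_l/D$ and

$$\psi_l'=\operatorname{Re}(b_l/D). \tag{15}$$

The solution can be continued as long as $\varpi$ and $|D|$ stay bounded away from zero.

**Two layers.** Here $D=(3+i\tan\psi_2)/2$, so $\psi_2'=6/(8+\sec^2\psi_2)$. Integration gives (8), which has a solution $\psi_2\in(-\pi/2,\pi/2)$ for every $\varphi$.

**Three or more layers.** Let $[0,\varphi^*)$ be the maximal interval on which the solution exists, all $\psi_l\ge0$, and $\Psi<\pi/2$. It is non-empty because all $\psi_l'(0)>0$.

On this interval, every $b_l$ has argument in $[0,\Psi]$, and hence so does $D$. By (15), all the angles, including $\psi_1$, increase strictly. We also have

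$$\operatorname{Re}D\ge\operatorname{Re}(b_L+b_{L-1})=\tfrac32,\qquad \varpi\ge\cos\Psi,\qquad |D|\le2/\varpi .$$

Since $\Psi=\varphi-\psi_1$ and $\psi_1$ is positive and increasing, the interval cannot end at or before $\pi/2$. Thus $\varphi^*>\pi/2$.

For $\varphi\le\pi/2$,

$$\psi_L'=\frac{\cos(\arg D)}{|D|}\ge\tfrac12\cos^2\Psi\ge\tfrac12\cos^2\varphi,$$

so $\psi_L(\pi/2)\ge\pi/8$. On the whole interval,

$$\psi_{L-1}'=\frac{\operatorname{Re}D+\tan\psi_L\operatorname{Im}D}{2|D|^2}\ge\tfrac12\psi_L'.$$

As $L\ge3$, the angle $\psi_{L-1}$ is part of $\Psi$, and therefore $\psi_L\le\pi/3$. For $\varphi\ge\pi/2$, we obtain

$$\varpi\ge\cos\psi_L\cos(\Psi-\psi_L)\ge\tfrac12\sin2\psi_L\ge\sqrt2/4 .$$

By monotonicity, $\varpi\ge\sqrt2/4$ for smaller $\varphi$ as well. Consequently,

$$\psi_1'\le\frac{|b_1|}{|D|}\le\frac{4\sqrt2}{3}\,2^{1-L}<2^{2-L}.$$

So $\Psi'$ exceeds $1-2^{2-L}\ge\frac12$ by a fixed margin, which gives the upper bound in (9). Both $\varpi$ and $|D|$ are bounded below, so the solution continues past $\varphi^*$. Maximality then forces $\Psi(\varphi^*)=\pi/2$. Finally, (14) gives

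$$2>r_L\ge2^{4/7}(\sqrt2/4)^{1/2}>\tfrac45. \qquad\square$$

## B. Detailed analysis of one task

**Notation.** Let $s=(A_2,\dots,A_L)$ and $\sigma(\varphi)=(a_2,\dots,a_L)$. Write $\mu=\operatorname{Re}M$ and $\nu=\operatorname{Im}M$. On the curve, with $G_l=I$, these take the values

$$\mu_*(\varphi)=\cos\Psi/\rho_1,\qquad \nu_*(\varphi)=\sin\Psi/\rho_1 .$$

Positive constants $c,C$, and the constants implicit in $O(\cdot)$, depend only on $L$ and $\Lambda$.

We work on an interval $[-\Phi,\Phi]$ where the curve exists and $\operatorname{Re}\Gamma\ge c$. For $L=2$, take $h=1$ and $\Phi=\Lambda+h$.

For $L\ge3$, take $\Phi=\varphi_L^*+h$, and call $\varphi_L^*-h\le|\varphi|\le\Phi$ the *edge zone*. At $\varphi_L^*$ we have $\nu_*=1/r_L$ and $\mu_*'=-\Psi'/r_L<0$. By symmetry, we can choose $h>0$ so small that

$$|\nu_*|\ge c,\qquad -\nu_*\mu_*'\ge c\qquad\text{in the edge zone.} \tag{16}$$

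Outside the edge zone, and everywhere when $L=2$, we have $\mu_*\ge c$.

A configuration is *$\varepsilon$-regular at $\varphi\in[-\Phi,\Phi]$* if $\|s-\sigma(\varphi)\|$, $\|G_l-I\|$, $\|TT^\top-I\|$ and $\|E\|$ are all at most $\varepsilon$. The estimates below hold for $\varepsilon_1$-regular configurations, with $\varepsilon_1$ a small constant.

**The student is driven by its own area.** Put $U=\dot A_2$. By (3), $\dot s=\mathcal B_s(U)$ and $\dot M=\mathcal M_s(U)$, where both maps are linear in $U$ and polynomial in $s$ and the $G_l$. Define $Z=\int\dot WW^\top dt$. Using $W=MA_1$ and $A_1A_1^\top=A_2+A_2^\top$,

$$\dot Z=\mathcal M_s(U)(A_2+A_2^\top)M^\top+MUM^\top=:\mathcal K_s(U).$$

At $s=\sigma(\varphi)$ and $G_l=I$,

$$\mathcal M_s(U)=\sum_{l\ge2}|a_2\cdots a_{l-1}|^2\,a_{l+1}\cdots a_L\,U,\qquad \mathcal K_s(U)=\Gamma\,UM^\top. \tag{17}$$

So $\mathcal K_s$ is invertible near the curve, and

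$$\dot s=\mathcal V_s(\dot Z),\qquad \mathcal V_s=\mathcal B_s\mathcal K_s^{-1}, \tag{18}$$

with $\mathcal V_s$ smooth in $s$ and the $G_l$. On the curve, $U=a_2'$ gives $\mathcal K_s(U)=\Gamma a_1'\bar w=i$. Hence $\sigma'=\mathcal V_\sigma(i)$ when $G_l=I$.

**Splitting the error.** Fix the teacher $T$, and let $\Pi$ be the projector onto its row space. Define

$$R=ET^\top,\qquad V=E(I-\Pi),\qquad \zeta=\|R\|+\|V\|^2 .$$

The norms $\|E\Pi\|$ and $\|R\|$ are comparable. From $A_1=M^{-1}(T-E)$, we get

$$U=(R-EE^\top)M^{-\top},\qquad \dot E=-\dot MM^{-1}(T-E)-ME .$$

It follows that

$$\|\dot s\|+\|\dot M\|+\|\dot Z\|+\|\dot R\|\le C\zeta,\qquad \dot V=-(M-\dot MM^{-1})V, \tag{19}$$

and that

$$\dot R=-\big[\mathcal M_s(RM^{-\top})M^{-1}TT^\top+MR\big]+O(\|E\|^2).$$

Suppose $s=\sigma(\varphi)$ and $G_l=TT^\top=I$. Then (17) and $|a_1\cdots a_L|=1$ show that the bracket equals $\Gamma R$. Since $\operatorname{Re}\Gamma\ge c$, for small $\varepsilon_1$ we obtain

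$$\tfrac{d}{dt}\|R\|\le-c\|R\|+C\|V\|^2 \tag{20}$$

almost everywhere.

Now suppose that $W(0)=T'$. We have $\dot Z=-\dot R+\dot R\,(TT^\top)^{-1}R^\top+\dot VV^\top$. We also have $\operatorname{Im}(iP)=\frac12\operatorname{tr}P$ for symmetric $P$. Therefore

$$\operatorname{Im}\big(Z(t)-Z(0)\big)=\operatorname{Im}(TT'^\top)-\operatorname{Im}R(t)-\frac12\int_0^t\nu\|V\|^2+O\Big(\int_0^t\big(\zeta^2+\|M^\circ\|\|V\|^2\big)\Big). \tag{21}$$

The symmetric part of $Z(t)-Z(0)$ is exactly $\frac12(WW^\top-T'T'^\top)$.

**Lemma 3.** *There are $\varepsilon_0,C>0$ with the following property. Suppose that $W(0)=T'$ and $\mu(0)\ge0$, and that the configuration with teacher $T$ is $\varepsilon_0$-regular at $\varphi$. Put $\epsilon=\|T-T'\|$. Then:*

1. *The flow converges, $W\to T$, $\ \sup_t\|E\|\le C\epsilon$, and $\int_0^\infty\zeta\le C\epsilon$.*
2. *If $\mu(0)>C\epsilon$, then $\int_0^\infty\|E\|^2\le C\epsilon^2/\mu(0)$.*
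3. *If $T$ and $T'$ have different row spaces, then $\mu(\infty)\ge0$.*

*Proof.* Assume $\epsilon>0$, and let $q(t)=\int_0^t\|V\|^2$. We choose $\varepsilon_1$ first, then a large $K$, and then $\varepsilon_0$ with $K^2\varepsilon_0\le1$ and $K\varepsilon_0\ll\varepsilon_1$. No constant $c$ or $C$ below depends on $K$.

Consider the maximal time interval on which $\|V\|\le K\epsilon$, $q\le K\epsilon$, and the configuration is $\varepsilon_1$-regular at $\varphi$. On it, (20) gives

$$\|R\|\le C\epsilon,\qquad \zeta\le C\epsilon,\qquad \int_0^t\zeta\le C(\epsilon+q)\le CK\epsilon. \tag{22}$$

By (19), the configuration stays $\varepsilon_1/2$-regular. It remains to show that $\|V\|\le C\epsilon$ and $q\le C\epsilon$. Choosing $K>C$ then makes the interval infinite.

*Outside the edge zone.* The symmetric part of $M-\dot MM^{-1}$ is at least $cI$. So $\|V\|\le\epsilon e^{-ct}$ and $q\le C\epsilon^2$.

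*Inside the edge zone.* We first bound $\mu$ from below. By (21) and (22),

$$Z(t)-Z(0)=-\tfrac i2\,\nu_*(\varphi)\,q+O(\epsilon+\varepsilon_1q).$$

By (18), $\dot\mu=\lambda_s(\dot Z)$ for a smooth linear form $\lambda_s$, and $\lambda_{s(0)}(i)=\mu_*'(\varphi)+O(\varepsilon_1)$. Replacing $\lambda_s$ by $\lambda_{s(0)}$ in the integral causes an error $O((\int\zeta)^2)=O(\epsilon)$. For small $\varepsilon_1$, (16) therefore gives

$$\mu(t)\ge\mu(0)+c\,q(t)-C\epsilon. \tag{23}$$

Next we control $V$. Let $M_0=M-\mu I$ and

$$H=\nu^{-1}i^\top M_0=I+\nu^{-1}i^\top M^\circ .$$

This matrix is symmetric and close to $I$. Since $M_0^2=-\det(M_0)I$, the product $HM_0$ is antisymmetric. By (19), the quantity $p=\operatorname{tr}(V^\top HV)$ thus obeys $\dot p=(-2\mu+O(\zeta))p$. As $\int\zeta$ is small,

$$C^{-1}u\le\|V\|^2\le Cu,\qquad u(t):=\|V(0)\|^2\exp\Big(-2\int_0^t\mu\Big). \tag{24}$$

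Put $\tilde q=\int_0^tu$, which is comparable to $q$. By (23) and $\mu(0)\ge0$, we have $\dot u\le2(C\epsilon-c\tilde q)\dot{\tilde q}$. Integration gives

$$0\le u\le\epsilon^2+2C\epsilon\tilde q-c\tilde q^2 .$$

Hence $\tilde q\le C\epsilon$ and $u\le C\epsilon^2$, as required.

*Conclusion.* In both cases $\int_0^\infty\zeta\le C\epsilon$, so $s$ converges. The error $E$ is square-integrable with bounded derivative, so $E\to0$, and $A_1=M^{-1}(T-E)$ converges. This proves claim 1. It also gives $\int\|R\|^2\le C\epsilon^2$.

Claims 2 and 3 are immediate outside the edge zone. Inside it, a large enough constant in claim 2 ensures $\mu\ge\mu(0)/2$ by (23), and (24) gives the bound. For claim 3, note that $V(0)=-T'(I-\Pi)\ne0$ while $V\to0$. By (24), $\int_0^t\mu\to+\infty$, so the limit of $\mu$ cannot be negative. $\square$

## C. Derivation of the phase and friction laws

We prove Theorem 2. Let $s_k$ and $Z_k$ be the values at the end of task $k$, and let $\Delta$ denote an increment over one task.

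**The first task.** We show that training on $T_0$ converges, with

$$\|s_0-\sigma(0)\|\le C\delta. \tag{25}$$

Here $A_1=XT_0$ for a $2\times2$ matrix $X$, so $V=0$. The equations are $\dot X=I-MX$ and $\dot A_2=\dot X\,T_0T_0^\top X^\top$, together with (3).

In the ideal case $G_l=T_0T_0^\top=I$, the solution is

$$X=\alpha I,\qquad A_l=2(\alpha/2)^{2^{l-1}}I,\qquad \dot\alpha=1-2^L(\alpha/2)^{2^L-1}.$$

It converges to $\alpha=2\kappa$ and $s=\sigma(0)$.

Choose a fixed time at which the ideal solution is very close to its limit. At that time, the actual solution differs from it by $O(\delta)$. From then on, (19) and (20) show that both remain regular and converge, with $\|R\|\le Ce^{-ct}$.

Since $V=0$, both solve equations $\dot R=-\mathcal AR$ and $\dot s=\mathcal A'R$. The operators $\mathcal A$ and $\mathcal A'$ are smooth in $(s,R,G_l,T_0T_0^\top)$, and $\mathcal A$ is coercive. Let $D_R$ and $D_s$ be the distances between the two solutions in $R$ and in $s$. Then

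$$\dot D_R\le-cD_R+Ce^{-ct}(D_s+D_R+\delta),\qquad \dot D_s\le CD_R+Ce^{-ct}(D_s+D_R+\delta).$$

For a large constant $C'$, the sum $\Xi=\delta+D_s+C'D_R$ obeys $\dot\Xi\le Ce^{-ct}\Xi$. This proves (25), and in particular $\mu(s_0)>0$.

**The student stays on the curve.** Let $\hat\varphi_k=\operatorname{Im}(Z_k-Z_0)$ be the area swept by the student, and let $\omega_k=\|s_k-\sigma(\hat\varphi_k)\|$. We argue by induction on $k$, assuming that

$$\mu(s_j)\ge0,\qquad |\hat\varphi_j|\le\Phi-h/2,\qquad \omega_j\le\varepsilon_0\qquad\text{for all }j<k.$$

Lemma 3 then applies to tasks $1,\dots,k$. During task $j$, both $s$ and $Z$ have total variation $O(\delta_j)$. Put $N_j=T_jT_j^\top-I$. By (18),

$$\Delta s_j=\mathcal V_{s_{j-1}}\big(\tfrac12\Delta N_j+i\,\Delta\hat\varphi_j\big)+O(\delta_j^2).$$

Since $\|N_j\|\le\delta$, summation by parts bounds $\sum_j\mathcal V_{s_{j-1}}(\Delta N_j)$ by $C\delta$. Moreover,

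$$\mathcal V_{s_{j-1}}(i)=\sigma'(\hat\varphi_{j-1})+O(\omega_{j-1}+\delta).$$

Taylor expansion of $\sigma$, together with (25), gives $\omega_k\le C\delta+C\sum_{j\le k}\delta_j\omega_{j-1}$. By the discrete Grönwall inequality,

$$\omega_k\le C\delta. \tag{26}$$

The same bound holds at the earlier indices, so $\|M^\circ\|\le C\delta$ during all these tasks. By Lemma 3, $\int\zeta^2=O(\delta_j^2)$ and $\frac12\int\|V\|^2=\gamma_j+O(\delta_j^2)$. Letting $t\to\infty$ in (21) yields the area balance

$$\Delta\hat\varphi_j=\theta_j-\nu(s_{j-1})\,\gamma_j+O(\delta\delta_j),\qquad 0\le\gamma_j\le C\delta_j. \tag{27}$$

By (C3) and Lemma 3, $\mu(s_k)\ge0$. To close the induction, it remains to bound $\hat\varphi_k$.

If $L=2$, then $\mu\ge c$, so $\gamma_j\le C\delta_j^2$. Hence $\hat\varphi_k=\Theta_k+O(\delta)$ and $\mathcal C_k=O(\delta)$. Since $|\theta_j|\le\delta_j$, we get $|\hat\varphi_k|\le\Lambda+C\delta$. This closes the induction and proves the theorem for $L=2$.

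If $L\ge3$, then (26) gives $\mu_*(\hat\varphi_k)\ge-C\delta$. By (16),

$$|\hat\varphi_k|\le\varphi_L^*+C\delta, \tag{28}$$

which closes the induction for small $\delta$.

**Identifying the stop operator.** Let $L\ge3$. Call task $j$ *critical* if $|\hat\varphi_{j-1}|\ge\varphi_L^*-\sqrt\delta$.

For a non-critical task, $\mu(s_{j-1})\ge c\sqrt\delta$, so Lemma 3 gives $\gamma_j\le C\sqrt\delta\,\delta_j$. For a critical task, $\nu(s_{j-1})=\operatorname{sgn}(\hat\varphi_{j-1})/r_L+O(\sqrt\delta)$.

Define $\hat\ell_j=\operatorname{sgn}(\hat\varphi_{j-1})\gamma_j/r_L$ for critical tasks, and $\hat\ell_j=0$ otherwise. Then (27) becomes

$$\Delta\hat\varphi_j=\theta_j-\hat\ell_j+O(\sqrt\delta\,\delta_j),\qquad \gamma_j=r_L|\hat\ell_j|+O(\sqrt\delta\,\delta_j). \tag{29}$$

The ideal recursion (10) reads $\Delta\varphi_j=\theta_j-\ell_j$. Here $\ell_j>0$ only if $\varphi_j=\varphi_L^*$, and $\ell_j<0$ only if $\varphi_j=-\varphi_L^*$.

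Let $\xi_j=\hat\varphi_j-\varphi_j$. At each step, at least one of the following holds:

- $\ell_j>0$. Then $\xi_j\le C\delta$ by (28).
- $\hat\ell_j<0$. Then $\hat\varphi_j\le-\varphi_L^*+C\sqrt\delta$, so $\xi_j\le C\sqrt\delta$.
- $\ell_j\le0\le\hat\ell_j$. Then $\xi_j\le\xi_{j-1}+C\sqrt\delta\,\delta_j$ by (29).

As $\xi_0=0$ and $\sum_j\delta_j\le\Lambda$, we obtain $\xi_k\le C\sqrt\delta$. The lower bound is symmetric. With (26), this proves (11).

By (29), it also shows that every partial sum of $\hat\ell_j-\ell_j$ is $O(\sqrt\delta)$. Put $f_j=\operatorname{clip}_{[-1,1]}(2\varphi_j/\varphi_L^*)$. For small $\delta$, we have $|\ell_j|=f_j\ell_j$ and $|\hat\ell_j|=f_j\hat\ell_j$. Also, $\sum_j|\Delta f_j|\le C$. Summation by parts gives

$$\sum_{j\le k}|\hat\ell_j|-S_k=\sum_{j\le k}f_j(\hat\ell_j-\ell_j)=O(\sqrt\delta).$$

The second identity in (29) now gives (12). $\square$

**A fixed row space.** Let $L\ge3$, keep (C1) and (C2), and suppose that all teachers have the same row space. Then $V\equiv0$. Claim 1 of Lemma 3 follows from (22) alone, without the hypothesis $\mu(0)\ge0$, and $\gamma_j\le C\delta_j^2$.

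The argument given for $L=2$ therefore applies. It yields $s_k=\sigma(\Theta_k)+O(\delta)$ as long as $\max_{j\le k}|\Theta_j|\le\varphi_L^*+h/4$. Since $\cos\Psi<0$ on $(\varphi_L^*,\varphi_L^*+h]$, a slow rotation of the outputs through an angle slightly above $\varphi_L^*$ ends at zero loss with $\mathrm{GA}_1<0$.
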